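\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\theoremstyle{definition}
\newtheorem{algorithm}[proposition]{Algorithm}
\newtheorem{remark}[proposition]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}

\title{A Short Convergence Proof for the Majorization Penalty Method for SVM with Sparse Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sparse constraint lets a support vector machine bound the number of samples that violate the margin. Lu and Li solve this model by a majorization penalty method. Their main theorem gives sufficient decrease, stationarity of accumulation points without ties, and convergence when an accumulation point is isolated. In this paper, we obtain all three parts from one identity, the completion of the square, applied twice. The proof needs no subdifferentials, no boundedness argument, no lemma on accumulation points and no theory of semialgebraic functions. It also gives more: the iterates always converge, at a linear rate. The decrease constant printed in the original statement is incorrect. We obtain the constant reached in the original proof and show that it is sharp.

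\medskip\noindent
{\bf Keywords.} Support Vector Machine; Majorization Penalty Method; Sparse Constraint; Linear Convergence.
\end{abstract}

\section{Introduction}

A linear support vector machine (SVM) classifies samples $x_1,\dots,x_n\in\R^m$ with labels $y_1,\dots,y_n\in\{-1,1\}$ by the sign of $\omega^Tx+b$. To allow at most $s$ violations of the margin, where $0\le s\le n$ is an integer, Lu and Li \cite{LuLi} introduced the model
\begin{equation}\label{svm}
\begin{array}{cl}
\min\limits_{\omega\in\R^m,\,b\in\R} & \frac12\|\omega\|^2\\
\text{s.t.} & \|z_+\|_0\le s,\quad z_i=1-y_i(\omega^Tx_i+b),\quad i=1,\dots,n.
\end{array}
\end{equation}
Following Zhou et al.\ \cite{ZXQ}, they penalized the squared distance to the constraint set and minimized the result by a majorization penalty method (\texttt{MPM}). Their main result \cite[Theorem 4.6]{LuLi} has three parts.\footnote{All references to \cite{LuLi} are to the arXiv version of May 2021.}
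\begin{itemize}
\item[(i)] Each step lowers the objective by a fixed multiple of the squared step length, so the steps tend to zero.
\item[(ii)] An accumulation point at which the $z_i$ are distinct is stationary.
\item[(iii)] An isolated accumulation point is the limit of the whole sequence.
\end{itemize}
Their proof uses a subgradient inequality for (i), and boundedness of the iterates and continuity of the projection for (ii). For (iii) it quotes a lemma on isolated accumulation points from \cite{KQ}; see also \cite{MS}.

\texttt{MPM} is a case of the distance majorization of Chi et al.\ \cite{CZL}. The shortest analysis of such methods that we know is by Keys et al.\ \cite[Propositions 1 and 5]{KZL}. It combines strong convexity of the surrogate, closedness of the projection, and the topology of the set of accumulation points. To remove the isolation hypothesis, Keys et al.\ and Landeros et al.\ \cite[Proposition 4.2]{LPZL} use the \L ojasiewicz inequality for subanalytic functions and assume a coercive objective. The objective of \texttt{MPM} need not be coercive. Alcantara and Lee \cite[Theorem 4.4]{AL} avoid that inequality for finite unions of maps, but they assume an accumulation point at which the iteration is single-valued.

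Our argument takes its pattern from Luo and Tseng \cite{LT}. They derived linear convergence from sufficient decrease, an error bound and the finiteness of the set of stationary values. Cuong et al.\ \cite{CLY} used this pattern for a difference-of-convex algorithm in quadratic programming. The bound we need is the least squares case of Polyak's inequality \cite{Polyak,KNS}. Li and Pong \cite{LP} showed that local inequalities of this kind pass to minima of finitely many functions, and Liu et al.\ \cite{LPT} used piecewise quadratic structure in this way for outlier detection.

{\bf Our Contribution.} We observe that two least squares functions have the same value and the same gradient at each iterate of \texttt{MPM}. One is the surrogate, and the other belongs to a fixed finite family. Completing the square in the first gives (i), as in \cite{KZL}. Completing the square in the second shows that the steps decay geometrically. This proves (iii) without its hypothesis, and (ii) follows by taking a limit. No result from the papers above is used in the proof.

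Section 2 sets up the penalty problem. Section 3 writes the majorization function as a square and states the identity. Section 4 proves the theorem. Section 5 gives an example and compares the proofs, and Section 6 concludes.

{\bf Notation.} The Euclidean norm is $\|\cdot\|$, the number of nonzero entries is $\|\cdot\|_0$, and $z_+=\max(z,0)$ entrywise. The all-ones vector is $\boldsymbol 1_n$. For a positive semidefinite matrix $B$, we put $\|x\|_B^2=x^TBx$ and write $B^\dagger$ for the Moore--Penrose inverse.

\section{The Penalty Problem for SVM with Sparse Constraint}

Put $\theta=(\omega,b)\in\R^{m+1}$, and let $P$ be the matrix with $P\theta=\omega$. Let $\bar Q$ have rows $y_i(x_i^T,1)$, and define
\[
f(\theta)=\tfrac12\|P\theta\|^2,\qquad z(\theta)=\boldsymbol 1_n-\bar Q\theta,\qquad
\Omega_s=\{u\in\R^n\mid \|u_+\|_0\le s\}.
\]
The set $\Omega_s$ is closed. We write $\Pi^B_{\Omega_s}(z)$ for the set of its points nearest to $z$, and $\Pi_{\Omega_s}(z)$ for any one of them. For $\rho>0$, the penalty problem for (\ref{svm}) is
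\begin{equation}\label{penalty}
\min_{\theta\in\R^{m+1}}\ F_\rho(\theta):=f(\theta)+\rho p(\theta),\qquad
p(\theta):=\tfrac12\dist^2(z(\theta),\Omega_s).
\end{equation}

\section{The Majorization Function as a Square}

We first record what a projection does to each entry.

\begin{proposition}\label{proj}
If $u\in\Pi^B_{\Omega_s}(z)$, then $u_i\in\{0,z_i\}$ for every $i$. If the entries of $z$ are distinct, then $u$ is unique.
\end{proposition}
\begin{proof}
$\Omega_s$ is the union of the sets $\{u\mid u_i\le0\text{ for }i\notin S\}$ with $|S|=s$. The nearest point of such a set replaces the positive entries of $z$ outside $S$ by zero, at squared distance $\sum_{i\notin S}(z_i)_+^2$. So a projection zeroes all positive entries except the $s$ largest (none if there are at most $s$), and only ties leave a choice.
\end{proof}

Given $\theta^k$, let $z^k=z(\theta^k)$ and choose any $u^k\in\Pi^B_{\Omega_s}(z^k)$. Lu and Li majorize $p$ by
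\[
p_m(\theta,\theta^k)=\tfrac12\|z(\theta)\|^2-\tfrac12\|u^k\|^2+\langle\bar Q^Tu^k,\theta-\theta^k\rangle .
\]
Since $\bar Q(\theta-\theta^k)=z^k-z(\theta)$, this equals $\frac12\|z(\theta)-u^k\|^2+\langle u^k,z^k-u^k\rangle$. The last term is zero by Proposition \ref{proj}. Their surrogate is therefore
\begin{equation}\label{Fk}
F_k(\theta):=f(\theta)+\rho p_m(\theta,\theta^k)=f(\theta)+\tfrac\rho2\|z(\theta)-u^k\|^2 .
\end{equation}
By the definition of distance, $F_k\ge F_\rho$ and $F_k(\theta^k)=F_\rho(\theta^k)$.

Our only tool is the following familiar identity for least squares functions.

\begin{proposition}[Completing the square]\label{square}
Let $q(\theta)=\frac12\|M\theta-c\|^2$, with Hessian $B=M^TM$. Then $q$ has a minimizer $\theta^*$, and for every $\theta$,
\[
q(\theta)-\min q=\tfrac12\|\theta-\theta^*\|_B^2=\tfrac12\|\nabla q(\theta)\|_{B^\dagger}^2 .
\]
\end{proposition}
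\begin{proof}
Projecting $c$ onto the range of $M$ gives $\theta^*$. The first equality is the Taylor expansion at $\theta^*$. The second follows from $\nabla q(\theta)=B(\theta-\theta^*)$ and $BB^\dagger B=B$.
\end{proof}

\section{Majorization Penalty Method}

\subsection{The Algorithm}

Every $F_k$ has the Hessian $H=P^TP+\rho\bar Q^T\bar Q$. The form
\[
\|\theta\|_H^2=\|\omega\|^2+\rho\sum_{i=1}^n(\omega^Tx_i+b)^2
\]
vanishes only if $\omega=0$ and then $b=0$. So the smallest eigenvalue $\lambda_{\min}$ of $H$ is positive, and $F_k$ has exactly one minimizer.

\begin{algorithm}[\texttt{MPM} \cite{LuLi}]\label{alg}
Choose $\theta^0\in\R^{m+1}$ and $\rho>0$. For $k=0,1,\dots$:
\begin{itemize}
\item[S1] Choose $u^k\in\Pi^B_{\Omega_s}(z^k)$, breaking ties in any way.
\item[S2] Let $\theta^{k+1}$ be the minimizer of $F_k$ in (\ref{Fk}).
\end{itemize}
\end{algorithm}

As in \cite{LuLi}, the analysis concerns the infinite sequence obtained by solving S2 exactly.

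\subsection{Convergence}

\begin{theorem}\label{main}
Every sequence $\{\theta^k\}$ produced by Algorithm \ref{alg} has the following properties.
\begin{itemize}
\item[(i)] For all $k\ge0$,
\[
F_\rho(\theta^{k+1})-F_\rho(\theta^k)\le-\tfrac12\|\theta^{k+1}-\theta^k\|_H^2
\le-\tfrac{\lambda_{\min}}2\|\theta^{k+1}-\theta^k\|^2 ,
\]
and $\|\theta^{k+1}-\theta^k\|\to0$.
\item[(ii)] If $\hat\theta$ is an accumulation point and $\hat z=z(\hat\theta)$, then for some $\hat u\in\Pi^B_{\Omega_s}(\hat z)$,
\begin{equation}\label{stat}
\nabla f(\hat\theta)-\rho\bar Q^T\hat z+\rho\bar Q^T\hat u=0 .
\end{equation}
If the entries of $\hat z$ are distinct, then $\hat u$ is the unique projection $\Pi_{\Omega_s}(\hat z)$.
\item[(iii)] The whole sequence converges to a point $\hat\theta$, and $\|\theta^k-\hat\theta\|=O(r^k)$ for some $r\in(0,1)$.
\end{itemize}
\end{theorem}

\begin{proof}
Put
\[
\delta_k=F_\rho(\theta^k)-F_\rho(\theta^{k+1}),\qquad
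v^k=\nabla F_k(\theta^k)=\nabla f(\theta^k)-\rho\bar Q^T(z^k-u^k).
\]

(i) Majorization and Proposition \ref{square}, applied to $F_k$, give
\begin{equation}\label{first}
\delta_k\ge F_k(\theta^k)-F_k(\theta^{k+1})=\tfrac12\|\theta^{k+1}-\theta^k\|_H^2=\tfrac12\|v^k\|_{H^{-1}}^2 .
\end{equation}
So $F_\rho(\theta^k)$ decreases to a limit $F^*\ge0$. Hence $\delta_k$, $\theta^{k+1}-\theta^k$ and $v^k$ tend to zero.

(iii) For $J\subseteq\{1,\dots,n\}$, let $B_J$ be the Hessian of the least squares function
\[
q_J(\theta)=f(\theta)+\tfrac\rho2\sum_{i\in J}z_i(\theta)^2 .
\]
There are finitely many $J$, so we can fix $C>1$ with $\|v\|_{B_J^\dagger}^2\le C\|v\|_{H^{-1}}^2$ for all $J$ and $v$. Let $J_k=\{i\mid u_i^k=0\}$. By Proposition \ref{proj}, $z^k-u^k$ equals $z^k$ on $J_k$ and is zero elsewhere. Thus $q_{J_k}$ has value $F_\rho(\theta^k)$ and gradient $v^k$ at $\theta^k$. Proposition \ref{square}, applied to $q_{J_k}$, and (\ref{first}) give
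\begin{equation}\label{second}
0\le F_\rho(\theta^k)-\min q_{J_k}=\tfrac12\|v^k\|_{B_{J_k}^\dagger}^2\le C\delta_k .
\end{equation}
So the numbers $\min q_{J_k}$ tend to $F^*$. They lie in a finite set, so they equal $F^*$ for all large $k$. With $e_k=F_\rho(\theta^k)-F^*\ge0$, inequality (\ref{second}) then reads $e_k\le C(e_k-e_{k+1})$, that is,
\[
e_{k+1}\le r^2e_k,\qquad r:=\sqrt{1-1/C}.
\]
Since $\delta_k\le e_k$, (\ref{first}) gives $\|\theta^{k+1}-\theta^k\|=O(r^k)$. Summing this geometric series proves (iii).

(ii) By (iii), $\theta^k\to\hat\theta$. Some $J$ equals $J_k$ for infinitely many $k$. Along these $k$, the points $u^k\in\Omega_s$ tend to the vector $\hat u$ obtained by zeroing the entries of $\hat z$ in $J$. Then $\hat u\in\Omega_s$ and $\|\hat z-\hat u\|=\lim\dist(z^k,\Omega_s)=\dist(\hat z,\Omega_s)$. Now $v^k\to0$ gives (\ref{stat}), and Proposition \ref{proj} gives the uniqueness.
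\end{proof}

\begin{remark}[Relation to the original statement]
Part (i) is printed in \cite{LuLi} with $\rho/2$ in place of $\lambda_{\min}/2$. The proof there arrives at the two inequalities stated above, and the printed version is false in general (Section \ref{example}). Our part (i) does give the constant $\rho/2$ if $\lambda_{\min}\ge\rho$, or if the step is measured by $\|z^{k+1}-z^k\|$.

The inner product of (\ref{stat}) with $\theta-\hat\theta$ is the stationarity condition in part (ii) of \cite{LuLi}, where a transpose on $\bar Q$ is missing. Our part (iii) contains theirs, since the limit is the only accumulation point.
\end{remark}

\begin{remark}
If the entries of $\hat z$ are distinct, let $S$ index the $s$ largest. Near $\hat\theta$, the function $F_\rho$ equals $f(\theta)+\frac\rho2\sum_{i\notin S}(z_i(\theta))_+^2$, which is convex and differentiable. Its gradient at $\hat\theta$ is the left side of (\ref{stat}). So $\nabla F_\rho(\hat\theta)=0$ in the ordinary sense, and $\hat\theta$ is a local minimizer of (\ref{penalty}).
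\end{remark}

\section{Example and Comparison}

\subsection{The Decrease Constant and the Lack of Coercivity}\label{example}

Take $m=1$, $n=2$, $s=1$ and $\rho=8$. Let $(x_1,y_1)=(a,1)$ and $(x_2,y_2)=(-a,-1)$, where $0<a\le\frac14$. Then
\[
z(\theta)=\begin{bmatrix}1-a\omega-b\\ 1-a\omega+b\end{bmatrix},\qquad
H=\begin{bmatrix}\lambda&0\\0&16\end{bmatrix},\qquad
\lambda=\lambda_{\min}=1+16a^2\in(1,2].
\]
If $\theta^k=(\omega,1)$ with $\omega>0$, then $z^k_1<0$. So $u^k=z^k$, $v^k=(\omega,0)$, and $\theta^{k+1}=\theta^k-H^{-1}v^k=(t\omega,1)$ with $t=1-1/\lambda$. Starting from $\theta^0=(1,1)$, we get $\theta^k=(t^k,1)$ and $F_\rho(\theta^k)=t^{2k}/2$. Hence
\[
\frac{F_\rho(\theta^k)-F_\rho(\theta^{k+1})}{\|\theta^{k+1}-\theta^k\|^2}
=\frac{1-t^2}{2(1-t)^2}=\frac{2\lambda-1}2\le\frac32<4=\frac\rho2 .
\]
The constant $\rho/2$ thus fails at every step. Moreover $(2\lambda-1)/\lambda\to1$ as $a\to0$. So $\lambda_{\min}/2$ cannot be replaced by $c\lambda_{\min}$ for any absolute constant $c>\frac12$.

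In this example $F_\rho(0,b)=0$ for all $b\ge1$, so $F_\rho$ is not coercive. The same happens, up to the sign of $b$, whenever one class has at most $s$ samples. The argument in \cite{LuLi} bounds the bias by means of a positive entry of $z^k$ that the projection zeroes, and here there is no such entry. Theorem \ref{main}(iii) shows that the iterates are nevertheless always bounded.

\subsection{Comparison with Earlier Proofs}

The table lists what each approach uses. The middle column refers to the general theory of distance majorization.

\begin{center}
\footnotesize
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{p{19mm}p{29mm}p{30mm}p{25mm}}
\hline
 & Lu and Li \cite{LuLi} & \cite{KZL,LPZL} & This paper\\
\hline
Decrease & subgradient inequality & strong convexity & Proposition \ref{square}\\
Stationarity & boundedness, continuity of the projection & closedness of the projection & limit with $J_k$ fixed\\
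Convergence, isolated case & quoted lemma on accumulation points & connectedness of the set of accumulation points & no separate argument\\
Convergence, general case & not treated & subanalytic \L ojasiewicz inequality, assuming coercivity & Proposition \ref{square} again\\
\hline
\end{tabular}
\end{center}

Our proof of (i) is the standard one. The simplification is in the rest. The earlier proofs extract accumulation points and then need a further theorem to show that there is only one. Inequality (\ref{second}) bounds the steps directly, so both stages disappear. It also replaces the polyhedral error bound of Luo and Tseng \cite{LT}. This is possible because $q_J$ is minimized over the whole space. We never need to know where $q_J$ agrees with $F_\rho$, or whether its minimizers are stationary for $F_\rho$.

\section{Conclusions}

We proved the convergence theorem of Lu and Li, with its decrease constant corrected, from the two relations (\ref{first}) and (\ref{second}). Both are instances of one least squares identity. They show that \texttt{MPM} converges at a linear rate for all data, all $\rho>0$, all starting points and all ways of breaking ties. The convergence argument uses only that $H$ is positive definite, that the constraint set is closed, and that a projection keeps or zeroes each entry. It therefore also applies to the constraint $\|z\|_0\le s$.

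\end{document}
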